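\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amscd,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\vskip 2ex}

\newcommand{\tp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\T}{\mathbb T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the interaction between state space and dynamics selection in linear stochastic models: a universality theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferrante and Picci expressed the minimal spectral factor obtained by flipping both zeros and poles in terms of the two separate flips. For scalar signals their result is a product rule for transfer functions. We show that for vector signals only the determinant of this rule survives uniform approximation. A finite array of continuous invertible factors of one spectral density is a uniform limit of arrays generated by zero and pole flipping, of unrestricted order, if and only if its determinants obey the scalar rule up to sign. The zeros and poles can be kept simple and confined to prescribed disjoint annuli and their reflections. For vector signals with simple zeros and poles separated by a fixed annulus and its reflection, we also find how much the combination can amplify two small flips. At order $n$ the worst-case factor is $\tau^{-\lfloor n/2\rfloor}$, up to constants independent of $n$, where $\tau<1$ is given explicitly by the annulus.
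\end{abstract}

\section{Introduction}
A stationary full-rank $m$-dimensional signal $\{y(t)\}$ with rational spectral density $\Phi(z)$ can be generated from normalized white noise by many systems
\begin{equation}\label{model}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bw(t)\\
y(t)=Cx(t)+Dw(t).
\end{array}\right.
\end{equation}
Those of least order with $m$ noise inputs correspond to the minimal square solutions $W(z)=C(zI-A)\inv B+D$ of $\Phi(z)=W(z)W\tp(z\inv)$. Selecting one of them involves two choices \cite{LP,PP}. The zeros of $W$ fix the state space. The poles fix the dynamics, that is, which modes run forward and which run backward in time.

Ferrante and Picci \cite{FP} showed, under regularity and unmixing assumptions, how the two choices combine. A zero flip of a reference factor $W_0$ is described by a solution $P$ of one algebraic Riccati equation, and a pole flip by a solution $Q$ of another. The diagram
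\begin{equation}\label{square}
\begin{CD}
W_0 @>{\text{zeros}}>> W_P\\
@V{\text{poles}}VV @VV{\text{poles}}V\\
W_Q @>>{\text{zeros}}> W
\end{CD}
\end{equation}
is closed by applying to $W_Q$ the zero flip
\begin{equation}\label{FP}
P_Q=[PP^\dagger QPP^\dagger+P^\dagger]^\dagger ,
\end{equation}
where $\dagger$ is the pseudoinverse. Thus three corners determine the fourth. For $m=1$, with the normalization $D>0$, the result is simply
\begin{equation}\label{scalar}
W=W_PW_Q/W_0 .
\end{equation}
This rule involves neither a realization nor the order. It is continuous in the transfer functions, and it turns two small flips into a small one. Such properties matter because $\Phi$ is usually estimated and its order is a modelling choice. We ask how far \eqref{FP} can be improved in this direction when $m\ge2$, and give two answers.

A. Taking determinants in \eqref{square} always gives back \eqref{scalar}. This identity and the equality of the spectral densities generate \emph{all} the relations that hold at every order and are preserved by uniform limits on the unit circle (Theorem \ref{main}). The same is true for any finite number of state spaces and dynamics. For instance, $W_0$, $W_P$ and $W_Q$ can all tend to the identity while $W$ tends to an arbitrary all-pass function of determinant one. No zero has to approach a pole for this to happen.

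B. When the zeros and poles are simple and are separated by a fixed annulus and its reflection, the worst-case amplification of two small flips is exponential in the order. We determine it up to constant factors (Theorem \ref{rate}).

Minimal factors with arbitrary poles and zeros are parametrized in \cite{PP,FMP} and, for general rational densities, in \cite{BF}. Continuity of such parametrizations is studied in \cite{F97}, and stability of an individual minimal factorization in \cite{BGKR}. These works keep the order fixed. To our knowledge, neither the closure in A nor the rate in B has been determined before.

Several of our tools have classical origins. Approximation of unimodular functions by quotients of Blaschke products goes back to Helson and Sarason \cite{HS}; see \cite{KRT} for operator-valued functions. Proving density through one-parameter subgroups is a device of loop group theory \cite{PS}. So is the observation that moving one rational loop past another transforms its pole directions by the values of the other \cite{TU}. The main step here is to use those values as free parameters, which can be assigned with almost no effect on the unit circle.

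All our examples satisfy the hypotheses of \cite{FP}, so \eqref{FP} holds exactly for each of them.

\section{Background on spectral factors and all-pass functions}
Scalar and matrix functions are assumed to satisfy $F(\bar z)=\overline{F(z)}$; in particular, rational functions have real coefficients. We put $F^*(z):=F(1/z)\tp$, which on the unit circle $\T$ is the conjugate transpose. The Euclidean and spectral norms are written $|\cdot|$, and $\|F\|:=\max_{\T}|F|$. Let $\Cc$ be the group of continuous invertible $m\times m$ functions on $\T$. Let $\Uc$ be its subgroup of all-pass functions, $FF^*=I$, and let $\Uc_1:=\{F\in\Uc:\det F=1\}$. The letter $O$ always denotes a constant real orthogonal matrix.

An invertible rational matrix $G$ is a \emph{unit} at $a$ if $G$ and $G\inv$ are analytic there; otherwise $a$ is a \emph{singular point}. It has a \emph{simple zero} at $a$ if it is analytic there and $\det G$ vanishes to first order. It has a \emph{simple pole} if $G\inv$ has a simple zero. The residue at a simple pole has kernel $\im G\inv(a)$, and its range is the line
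\[
\ell_a(G):=\ker G\inv(a),
\]
called the \emph{direction} of the pole. Hence, if $G$ has a simple pole and $H$ a simple zero at $a$,
\begin{equation}\label{cancel}
\begin{aligned}
HG\text{ is a unit at }a&\iff \ker H(a)=\ell_a(G),\\
GH\text{ is a unit at }a&\iff \im H(a)=\im G\inv(a).
\end{aligned}
\end{equation}

\begin{defn}
A rational $W$ is \emph{generic} if it is a unit on $\T\cup\{0,\infty\}$ and its singular points are simple zeros or simple poles, no two of them reciprocal. Its \emph{order} is the number of its poles.
\end{defn}

If $W$ is generic of order $n$, it has $n$ zeros and $WW^*$ has McMillan degree $2n$. So $W$ is a minimal spectral factor. In a minimal realization, $D$, $A$ and $\Gamma:=A-BD\inv C$ are nonsingular, and $A$ and $\Gamma$ are unmixed with distinct eigenvalues. The construction of \cite{FP} then gives the following fact.

\begin{prop}\label{flip}
Let $W_0$ be generic. Select a set of its zeros and a set of its poles, both closed under conjugation. There is a generic $W$ with $WW^*=W_0W_0^*$ whose zeros and poles are those of $W_0$, with the selected ones replaced by their reciprocals.
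\end{prop}

\begin{lem}\label{quot}
Let $W,W'$ be generic factors of the same density. The singular points of the all-pass function $W\inv W'$ are the points that are singular for exactly one of $W,W'$. They are simple zeros or simple poles.
\end{lem}
\begin{pf}
This is clear at a point where at least one factor is a unit. If both are singular at $a$, then $W^*$ and $(W')^*$ are units at $a$, and so is $W\inv W'=W^*[(W')^*]\inv$.
\end{pf}

In particular, the density, zeros and poles determine a generic factor up to a right factor $O$. In \cite{FP} this freedom is removed by the normalization $D=D\tp>0$. We leave it free unless stated otherwise.

\begin{defn}
A \emph{grid} is an array $(W_{ij})$, $0\le i\le p$, $0\le j\le q$, of generic factors of one density, such that the zeros of $W_{ij}$ depend only on $i$ and its poles only on $j$. A grid with $p=q=1$ is a \emph{square}; we write its entries $W_{00},W_{10},W_{01},W_{11}$ as $W_0,W_P,W_Q,W$.
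\end{defn}

A grid thus lists the models obtained by pairing $p+1$ state spaces with $q+1$ dynamics. Every grid satisfies
\begin{equation}\label{det}
\det W_{ij}\,\det W_{00}=\pm\det W_{i0}\,\det W_{0j},
\end{equation}
because the ratio of the two sides has no zeros or poles and has modulus one on $\T$.

Our examples are built from Blaschke--Potapov factors. For $a>0$, $a\ne1$, and a unit vector $u\in\mathbb R^m$, put
\[
b_a(z):=\frac{1-az}{z-a},\qquad E_{a,u}:=I+(b_a-1)uu\tp .
\]
Let $J\subset(0,1)$ be a nonempty open interval, and let $J\inv$ be the set of reciprocals of its points. A \emph{product over $J$} is a function
\begin{equation}\label{chain}
V=E_{a_1,u_1}\cdots E_{a_k,u_k}O,\qquad a_l\in J\cup J\inv .
\end{equation}
These form a subgroup of $\Uc$, since $E_{a,u}\inv=E_{1/a,u}$ and $OE_{a,u}=E_{a,Ou}O$. We call $V$ a \emph{chain} if the $2k$ numbers $a_l^{\pm1}$ are distinct. It then has simple poles $a_l$ and simple zeros $1/a_l$. We shall use two kinds of perturbation.

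(P1) By moving the $a_l$ slightly, any product can be made a chain whose singular points avoid a given finite set.

(P2) Any small change of the real lines $\ell_{a_l}(V)$ of a chain can be produced by a small change of the $u_l$, with the poles fixed. Indeed, $\ell_{a_l}(V)$ is spanned by
\[
E_{a_1,u_1}(a_l)\cdots E_{a_{l-1},u_{l-1}}(a_l)\,u_l ,
\]
and the matrices here are invertible. So one can solve for $u_1,u_2,\dots$ successively and continuously.

The next lemma collects three standard facts in the form we need.

\begin{lem}\label{tools}
\begin{enumerate}
\item Let $\Gc$ be a closed subgroup of the invertible group of a real Banach algebra. Then
\[
L(\Gc):=\{X:e^{\theta X}\in\Gc\text{ for all }\theta\in\mathbb R\}
\]
is a closed linear space. It contains $g'(0)$ for every differentiable curve $g$ in $\Gc$ with $g(0)=I$.
\item Every element of $\Uc_1$ is a finite product of exponentials $e^X$, with $X$ continuous, $X^*=-X$ and $\operatorname{tr}X=0$.
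\item Let $K$ be the union of $\T$ and a finite set of positive numbers outside $J\cup J\inv$. The real span of the functions $1/(z-a)$, $a\in J\cup J\inv$, is dense in the continuous scalar functions on $K$.
\end{enumerate}
\end{lem}
\begin{pf}
1) We have $g(\theta/N)^N\to e^{\theta g'(0)}$. Applied to $g(\theta)=e^{\theta X}e^{\theta Y}$, this shows that $L(\Gc)$ is closed under sums. The rest is immediate.

2) Restriction to the upper half circle identifies $\Uc_1$ with the paths in $SU(m)$ having both ends in $SO(m)$. This space is connected, because $SO(m)$ is connected and $SU(m)$ is simply connected. So $\Uc_1$ is generated by a small neighbourhood of $I$, where we take the principal logarithm.

3) Suppose a complex measure on $K$ annihilates these functions. Its Cauchy transform vanishes on both components of $\mathbb C\setminus K$, by the identity theorem. Hence it has no mass off $\T$ and all its Fourier coefficients vanish. The complex span is therefore dense. Replacing an approximant $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$ makes the coefficients real.
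\end{pf}

\section{Prescribing the outcome of pole and zero flipping}
We first show that the values of a chain on $\T$ put no constraint on the way it acts on lines at points off $\T$.

\begin{lem}\label{runge}
Let $\Bc$ be a finite set of positive numbers outside $J\cup J\inv$, with $\Bc\cap\Bc\inv=\emptyset$. Let $S\in\Uc$, and let $\ell_c,\ell'_c$ be real lines for $c\in\Bc$. There are chains $U$ over $J$ arbitrarily close to $S$ on $\T$, with $U(c)\inv\ell_c$ arbitrarily close to $\ell'_c$ for all $c\in\Bc$.
\end{lem}
\begin{pf}
Let $\Gc$ be the closure of the products over $J$ among the invertible continuous matrix functions on $\T\cup\Bc$. Then $L(\Gc)$ contains the constant skew-symmetric matrices. Take $a\in J\cup J\inv$ and unit vectors $u\perp v$. At $\theta=0$ the curves
\[
E_{a+\theta,u}E_{a,u}\inv,\qquad E_{a,\,u\cos\theta+v\sin\theta}E_{a,u}\inv
\]
have derivatives $Y-Y^*$, where, respectively,
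\[
Y=\frac{uu\tp}{z-a},\qquad Y=(b_a-1)uv\tp .
\]
Since $b_a=-a+(1-a^2)/(z-a)$, it follows that $Y-Y^*\in L(\Gc)$ for $Y=R/(z-a)$ with any real matrix $R$. By Lemma \ref{tools}, the same holds for every continuous $Y$ on $\T\cup\Bc\cup\Bc\inv$.

Let $X$ be continuous and skew-Hermitian on $\T$, and arbitrary on $\Bc$. Taking $Y=X/2$ on $\T$, $Y=X$ on $\Bc$ and $Y=0$ on $\Bc\inv$ gives $X\in L(\Gc)$.

Now choose a product $U_0$ over $J$ such that $\det(U_0\inv S)$ has winding number zero and equals $1$ at $z=1$. This determinant is $e^h$ with $h^*=-h$, so $U_0\inv S\in e^{h/m}\Uc_1$. By part 2 of Lemma \ref{tools}, $\Gc$ contains the function equal to $U_0\inv S$ on $\T$ and to any prescribed $O_c\in SO(m)$ at each $c\in\Bc$. Choose $O_c$ with $O_c\ell'_c=U_0(c)\inv\ell_c$ and multiply on the left by $U_0$. Approximating the result by products and applying (P1) completes the proof.
\end{pf}

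The next lemma is where the determinant enters.

\begin{lem}\label{same}
Let $T_0,\dots,T_p\in\Uc$ have the same determinant. They can be approximated uniformly by chains $V_0,\dots,V_p$ over $J$ that all have the same poles. The singular points can be chosen outside a given finite set.
\end{lem}
\begin{pf}
Consider the $(p+1)$-tuples of products \eqref{chain} whose lists $a_1,\dots,a_k$ agree up to order. They form a group; let $\Gc$ be its closure in $\Uc^{p+1}$. It contains all tuples of constant orthogonal matrices and, by Lemma \ref{runge}, all tuples $(S,\dots,S)$ with $S\in\Uc$. Taking commutators, it contains each tuple with $SOS\inv O\tp$ in one position and $I$ elsewhere.

A continuous traceless $X=-X^*$ is a sum of skew-Hermitian terms $fR$, where $f$ is scalar and $R$ is one of
\[
e_ke_l\tp\pm e_le_k\tp,\qquad e_ke_k\tp-e_le_l\tp\qquad(k\ne l).
\]
For each such $R$ there is an $O$ with $ORO\tp=-R$: change the sign of $e_k$ in the first case, and exchange $e_k$ and $e_l$ in the second. For $S=e^{\theta fR/2}$ we get $SOS\inv O\tp=e^{\theta fR}$.

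Lemma \ref{tools} now gives $\Gc\supset\Uc_1^{p+1}$. Since $T_0\inv T_i\in\Uc_1$, the tuple $(T_0,\dots,T_p)$ belongs to $\Gc$. Finally apply (P1), moving the $a_l$ in the same way in all components.
\end{pf}

It remains to find a reference factor for which given chains act as zero and pole flips. Put
\[
\Omega(J):=\{z:|z|\in J\cup J\inv\}.
\]
Fix disjoint nonempty open intervals $J_1,J_2\subset(0,1)$ and write $\Omega_1,\Omega_2$ for the corresponding sets. A generic function is \emph{admissible} if its zeros lie in $\Omega_1$ and its poles in $\Omega_2$.

\begin{lem}\label{reference}
Let $U_1,\dots,U_p$ be chains over $J_1$ and $V_1,\dots,V_q$ chains over $J_2$, no two of which share a singular point. Every $F\in\Cc$ is a uniform limit of admissible functions $G$ such that each $GU_i$ is a unit at the poles of $U_i$, and each $GV_j$ is a unit at the zeros of $V_j$.
\end{lem}
\begin{pf}
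\emph{Scalar approximation.} Let $\Sc$ be the set of nonzero scalar rational functions with all zeros in $\Omega_1$ and all poles in $\Omega_2$, the point $\infty$ being counted. Its uniform closure $\overline\Sc$ on $\T$ is closed under multiplication. For $a\in J_1$ and $c\in J_2$,
\begin{equation}\label{gN}
g_N(z):=\frac{z^N-a^N}{z^N-c^N}\longrightarrow1\quad\text{uniformly on }\T .
\end{equation}
The function $(z-a)/(z-c)$ is in $\Sc$, and its inverse is the limit of the functions $g_N\cdot(z-c)/(z-a)\in\Sc$. So it belongs to the closed group $\Gc:=\{f:f,1/f\in\overline\Sc\}$.

Differentiation in $a$ gives $1/(z-a)\in L(\Gc)$ for $a\in J_1$. The space $L(\Gc)$ contains the constants and is invariant under $z\mapsto1/z$, so the same holds for $a\in J_1\inv$. By Lemma \ref{tools}, $\pm e^h\in\overline\Sc$ for every continuous $h$. Moreover, $\Sc$ contains $(z-a)/(1-cz)$ and $(1-az)/(z-c)$, whose winding numbers are $1$ and $-1$. Hence $\overline\Sc$ contains every nonvanishing continuous function.

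\emph{Matrix approximation.} Consider the closed subgroup of $\Cc$ generated by the constants and the functions $\diag(f,1,\dots,1)$. Rank-one idempotents span all real matrices, so by Lemma \ref{tools} this subgroup contains all exponentials. It is all of $\Cc$, because every $F\in\Cc$ has the form
\[
F=(FF^*)^{1/2}\diag(f,1,\dots,1)\,S,\qquad S\in\Uc_1 .
\]
Approximate $F$ by a finite product of generators with each $f\in\Sc$. Let $\Sigma$ be the set of singular points of the given chains. Moving the zeros and poles of the scalar functions slightly, we obtain an admissible $G$ close to $F$ that has no singular point with modulus in $\Sigma$.

\emph{Insertion of the required zeros and poles.} The required points are the poles of the $U_i$ and the zeros of the $V_j$. They are positive and distinct, and no two are reciprocal. We treat them one at a time. For the point $\gamma$ we replace the current $G$ by $KG$, where
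\[
K=I+(g-1)uu\tp,\qquad |u|=1,
\]
with $g(z)=g_N(z)$ if $\gamma<1$ and $g(z)=g_N(1/z)$ if $\gamma>1$.

If $\gamma$ is a pole of $U_i$, take $a=\min(\gamma,1/\gamma)$ in \eqref{gN}. Choose $c\in J_2\setminus\Sigma$ such that $G$ has no singular point of modulus $c^{\pm1}$, and let $u$ span $G(\gamma)\ell_\gamma(U_i)$. Then $K(\gamma)=I-uu\tp$, so $KGU_i$ is a unit at $\gamma$ by \eqref{cancel}.

If $\gamma$ is a zero of $V_j$, take $c=\min(\gamma,1/\gamma)$ and choose $a\in J_1\setminus\Sigma$ in the same way. Let $u$ be orthogonal to $\im G(\gamma)V_j(\gamma)$. Then $K\inv(\gamma)=I-uu\tp$, so $KGV_j$ is a unit at $\gamma$.

The zeros and poles of $K$ are simple and lie on two circles. These circles and their reflections contain no singular point of the current $G$ and no other required point. Hence $KG$ is admissible and retains the properties obtained earlier. By \eqref{gN}, each of the finitely many steps changes $G$ on $\T$ as little as we wish.
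\end{pf}

The three lemmas identify the closure of the set of grids.

\begin{thm}\label{main}
Let $F_{ij}\in\Cc$ for $0\le i\le p$, $0\le j\le q$. The following are equivalent.
\begin{enumerate}
\item The product $F_{ij}F_{ij}^*$ does not depend on $i,j$, and
\[
\det F_{ij}\,\det F_{00}=\pm\det F_{i0}\,\det F_{0j},
\]
with a sign that may depend on $i,j$.
\item The array $(F_{ij})$ is a uniform limit on $\T$ of grids, with no restriction on their order.
\item It is such a limit of grids whose zeros lie in $\Omega_1$ and whose poles lie in $\Omega_2$.
\end{enumerate}
\end{thm}
\begin{pf}
Clearly 3) implies 2), and 2) implies 1) by \eqref{det}. Assume 1). The entries of a grid may be multiplied on the right by separate orthogonal constants, so we may take all signs positive. Then
\[
S_i:=F_{00}\inv F_{i0},\qquad T_{ij}:=F_{i0}\inv F_{ij}
\]
belong to $\Uc$, and $\det T_{ij}$ does not depend on $i$. Fix $\delta>0$ and put $U_0:=I$ and $V_{i0}:=I$.

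For each $j\ge1$, Lemma \ref{same} gives chains $V_{0j},\dots,V_{pj}$ over $J_2$, with a common pole set $\Bc_j$, such that
\begin{equation}\label{close}
\|V_{ij}-T_{ij}\|<\delta .
\end{equation}
We choose them with disjoint singular sets for different $j$.

For each $i\ge1$, apply Lemma \ref{runge} with $\Bc=\bigcup_j\Bc_j$. It gives a chain $U_i$ over $J_1$ with $\|U_i-S_i\|<\delta$, for which $U_i(c)\inv\ell_c(V_{0j})$ is as close as we wish to $\ell_c(V_{ij})$ for all $j$ and all $c\in\Bc_j$. By (P1) the $U_i$ may be taken with disjoint singular sets. By (P2) we can then adjust the $V_{ij}$ with $i\ge1$, keeping their poles and \eqref{close}, so that
\begin{equation}\label{match}
U_i(c)\,\ell_c(V_{ij})=\ell_c(V_{0j}),\qquad c\in\Bc_j .
\end{equation}

Put $H_{ij}:=V_{0j}\inv U_iV_{ij}$. By \eqref{match} and \eqref{cancel}, it is a unit at the points of $\Bc_j$. Being all-pass, it is also a unit at their reciprocals. At the other points of $\Omega_2$ its three factors are units. So $H_{ij}$ is a unit throughout $\Omega_2$.

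Apply Lemma \ref{reference} to the chains $U_i$ and $V_{0j}$ to obtain an admissible $G$ with $\|G-F_{00}\|<\delta$, and define
\begin{equation}\label{two}
W_{ij}:=(GU_i)V_{ij}=(GV_{0j})H_{ij}.
\end{equation}
All these functions are factors of $GG^*$.

Outside $\Omega_2$ the function $V_{ij}$ is a unit, and we use the first expression. Each pole $\gamma$ of $U_i$ cancels a zero of $G$. At $1/\gamma$ the generic function $G$ is a unit and $U_i$ has a simple zero. Hence the singular points of $W_{ij}$ outside $\Omega_2$ are simple zeros: those of $G$, with the poles of $U_i$ replaced by their reciprocals.

In $\Omega_2$ we use the second expression in the same way. The singular points there are simple poles: those of $G$, with the zeros of $V_{0j}$ replaced by their reciprocals.

Thus every $W_{ij}$ is admissible, its zeros depend only on $i$, and its poles depend only on $j$. As $\delta\to0$, this grid tends to $(F_{00}S_iT_{ij})=(F_{ij})$.
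\end{pf}

The theorem rules out every continuous analogue of \eqref{scalar}, even one that exploits the normalization of \cite{FP}.

\begin{cor}\label{noformula}
Let $m\ge2$. For every $T\in\Uc_1$ there is a sequence of squares with admissible entries such that, uniformly on $\T$,
\[
W_0,\ W_P,\ W_Q\to I,\qquad W\to T .
\]
No continuous map $\mathcal F:\Cc^3\to\Cc$ satisfies $W=\mathcal F(W_0,W_P,W_Q)$ for all squares with admissible entries normalized by $D=D\tp>0$.
\end{cor}
\begin{pf}
The first claim is a case of Theorem \ref{main}. Normalizing these squares multiplies their entries by orthogonal constants, which converge along a subsequence. If $\mathcal F$ existed, $\Uc_1$ would therefore lie in the compact set $\mathcal F(O(m)^3)\,O(m)$. But the sequence $\diag(z^N,z^{-N},1,\dots,1)$ in $\Uc_1$ has no convergent subsequence.
\end{pf}

\section{Combining two small flips}
We now ask what order is needed for three corners of a square to be close while the fourth is far away. For factors of the same density put
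\[
d(W,W'):=\min_O\|W\inv W'-O\| .
\]
This is a metric, bounded by $2$, on factors modulo orthogonal constants. Fix $0<r<s<1$, and define $\rho\in(r,s)$ and $\tau\in(0,1)$ by
\begin{equation}\label{tau}
\frac{\rho-r}{1-r\rho}=\frac{s-\rho}{1-s\rho}=\tau .
\end{equation}
A square is \emph{separated} if its zeros lie in $\Omega((0,r))$ and its poles in $\Omega((s,1))$. We measure its two elementary flips by
\[
\varepsilon:=\max\{d(W_0,W_P),\,d(W_0,W_Q)\}.
\]

\begin{lem}\label{upper}
Every separated square of order at most $n$ satisfies
\[
d(W_0,W)\le\frac{13}{\sqrt{1-\rho^2}}\;\tau^{-\lfloor n/2\rfloor}\,\varepsilon .
\]
\end{lem}
\begin{pf}
Put $k:=\lfloor n/2\rfloor$ and $\eta:=\varepsilon\tau^{-k}$. Since $d\le2$, we may assume $\eta<1/4$. Choose the orthogonal constants so that $U:=W_0\inv W_P$ and $V:=W_0\inv W_Q$ are within $\varepsilon$ of $I$ on $\T$.

By Lemma \ref{quot}, each of $U,V$ has at most $n$ poles, and its zeros are their reciprocals. Its determinant has winding number zero because $\varepsilon<1$. Therefore each of $U\inv$ and $V$ has at most $k$ poles on either side of $\T$.

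Multiply $U\inv-I$ and $V-I$ by the scalar Blaschke products that cancel their poles in the disc. By \eqref{tau}, each Blaschke factor has modulus at least $\tau$ on $|z|=\rho$. The maximum principle gives $|U\inv-I|\le\eta$ and $|V-I|\le\eta$ on that circle. The substitution $z\mapsto1/z$ gives the same bounds on $|z|=1/\rho$. On both circles, $M:=U\inv V$ thus satisfies
\[
|M-I|\le\mu:=9\eta/4<9/16 .
\]

By Lemma \ref{quot}, $H:=W_Q\inv W=\sum_lH_lz^l$ is analytic for $\rho\le|z|\le1/\rho$. Likewise $MH=W_P\inv W$ is analytic for $|z|\le\rho$ and for $1/\rho\le|z|\le\infty$. Fix a unit vector $v\in\mathbb C^m$. Then $\sum_l|H_lv|^2=1$. Put
\[
\sigma:=\sum_{l<0}|H_lv|^2\rho^{2l}.
\]
On $|z|=\rho$ the mean square of $Hv$ is at most $\sigma+1$. Also $Hv=MHv-(M-I)Hv$, and $MHv$ contains no negative powers of $z$ there. Hence $\sigma\le\mu^2(\sigma+1)$, which gives $\sqrt\sigma\le3\eta$. By the Cauchy--Schwarz inequality,
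\[
\sum_{l<0}|H_lv|\le\frac{3\eta\rho}{\sqrt{1-\rho^2}} .
\]
The circle $|z|=1/\rho$ gives the same bound for $l>0$. Consequently $\|H-H(1)\|\le12\eta\rho/\sqrt{1-\rho^2}$. Since $H(1)$ is real orthogonal, this bounds $d(W_Q,W)$. Adding $d(W_0,W_Q)\le\eta$ proves the claim.
\end{pf}

The next example attains this rate.

\begin{lem}\label{lower}
Let $m\ge2$ and $k\ge1$. There is a sequence of separated squares of order $2k$ along which
\[
\limsup\varepsilon\le\frac{2\tau^k}{1-\tau^2},\qquad \liminf d(W_0,W)\ge\sqrt2 .
\]
\end{lem}
\begin{pf}
We write the proof for $m=2$. For larger $m$, append an identity block to the matrix functions and zeros to the vectors.

\emph{A Schmidt pair.} The disc automorphism $\zeta=(z-\rho)/(1-\rho z)$ sends $r$ to $-\tau$ and $s$ to $\tau$. Put
\[
f:=b_r^k=\Big(\frac{1+\tau\zeta}{\tau+\zeta}\Big)^{k},\quad
h:=(-b_s)^k=\Big(\frac{1-\tau\zeta}{\tau-\zeta}\Big)^{k}.
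\]
On the imaginary $\zeta$-axis we have $h=\bar f$. Let $\Hc$ be the Hankel operator with symbol $f$, from the Hardy space of the left half-plane to that of the right half-plane. It maps $\phi$ to the principal part of $f\phi$ at $-\tau$. Its adjoint maps $\phi$ to the principal part of $h\phi$ at $\tau$.

Testing $\Hc$ on the unit vectors $\sqrt{2\lambda}/(\lambda\mp\zeta)$, with $\lambda>0$, gives by Cauchy's formula
\[
\|\Hc\|\ge2\lambda\Big|\frac{df}{d\zeta}(\lambda)\Big|
=2\lambda k(1-\tau^2)\frac{(1+\tau\lambda)^{k-1}}{(\tau+\lambda)^{k+1}} .
\]
Take $\lambda=\tau/k$. Since $(1+1/k)^{k+1}\le4$,
\begin{equation}\label{alpha}
\alpha:=1/\|\Hc\|\le2\tau^k/(1-\tau^2).
\end{equation}
As $\Hc$ has finite rank, there are nonzero $\phi_1,\phi_2$ with
\begin{equation}\label{schmidt}
\phi_1=\alpha\Hc\phi_2,\qquad\phi_2=\alpha\Hc^*\phi_1 .
\end{equation}
They are strictly proper rational functions of $\zeta$. Each has a single pole, of order at most $k$, at $-\tau$ and at $\tau$ respectively. Put $\phi:=(\phi_1,\phi_2)\tp$.

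\emph{The two flips.} Define
\begin{align*}
U&:=\frac1{\sqrt{1+\alpha^2}}\begin{bmatrix}1&\alpha f\\-\alpha/f&1\end{bmatrix},\\
V&:=\frac1{\sqrt{1+\alpha^2}}\begin{bmatrix}1&-\alpha/h\\ \alpha h&1\end{bmatrix}.
\end{align*}
These are constant rotations through $\pm\arctan\alpha$, conjugated by $\diag(f,1)$ and $\diag(1,h)$. So each is within $\alpha$ of $I$ on $\T$, and each is a product of $2k$ factors $E_{a,u}$ and an orthogonal constant.

Up to a constant factor, the entries of $U\inv\phi$ are $\phi_1-\alpha f\phi_2$ and $\alpha\phi_1/f+\phi_2$. By \eqref{schmidt} they are analytic at $z=r$. Similarly $V\inv\phi$ is analytic at $z=s$. Choose polynomials $\chi_1,\chi_2$ with $(z-s)^{3k}\chi_1+(z-r)^{3k}\chi_2=1$. Then
\[
\psi_1:=(z-s)^k\chi_1U\inv\phi,\qquad\psi_2:=(z-r)^k\chi_2V\inv\phi
\]
are analytic in the closed disc, and
\begin{equation}\label{split}
\phi=(z-s)^{2k}U\psi_1+(z-r)^{2k}V\psi_2 .
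\end{equation}

\emph{The square.} Perturb $U$ to a chain $U'$ over $(0,r)$ and $V$ to a chain $V'$ over $(s,1)$, each with $2k$ factors. Let $a_i$ be the poles of $U'$, and let $\xi_i$ span their directions. Let $c_j$ be the zeros of $V'$, and let $\omega_j$ span $\ell_{1/c_j}(V')=\ker V'(c_j)\tp$.

The determinant of the $2k\times2k$ matrix
\[
\big[\,\omega_j\tp\xi_i/(a_i-c_j)\,\big]
\]
is a polynomial in the vectors $\xi_i,\omega_j$. When they all equal $e_1$ it is a nonzero Cauchy determinant. By (P2) we may therefore assume that the matrix is nonsingular. As in the usual zero-pole interpolation \cite{BGR}, we can then solve for real vectors $\gamma_j$ such that
\[
W_0(z):=I+\sum_{j=1}^{2k}\frac{\gamma_j\omega_j\tp}{z-c_j}
\]
satisfies $W_0(a_i)\xi_i=0$ for all $i$.

The functions $W_0$ and $W_0\inv$ have the same McMillan degree, at most $2k$, and $W_0\inv$ has the $2k$ poles $a_i$. So $W_0$ is generic of order $2k$, with zeros $a_i$ and poles $c_j$. By \eqref{cancel}, $W_P:=W_0U'$ has all these zeros flipped and $W_Q:=W_0V'$ has all these poles flipped. Proposition \ref{flip} supplies the fourth corner $W$ of a separated square. As $U'\to U$ and $V'\to V$, the bound on $\limsup\varepsilon$ follows from \eqref{alpha}.

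\emph{The fourth corner.} Let $\pi_U$ and $\pi_V$ be the monic polynomials of degree $2k$ whose roots are the singular points in the disc of $U'$ and of $V'$. By \eqref{split},
\[
\phi':=\pi_VU'\psi_1+\pi_UV'\psi_2\to\phi
\]
uniformly on $\T$. Put $T:=W_0\inv W$ and
\[
\psi:=T\inv\phi'=\pi_VW\inv W_P\,\psi_1+\pi_UW\inv W_Q\,\psi_2 .
\]
By Lemma \ref{quot}, $\psi$ is analytic in the closed disc.

Work in $L^2$ of the circle $|\zeta|=1$. The function $\phi$ contains only negative powers of $\zeta$, so it is orthogonal to $O\psi$ for every $O$. Also $\|\psi\|_2=\|\phi'\|_2$. Hence
\[
\|(T-O)\psi\|_2^2=2\|\phi'\|_2^2-2\operatorname{Re}\langle\phi'-\phi,O\psi\rangle ,
\]
and $d(W_0,W)^2\ge2-2\|\phi'-\phi\|_2/\|\phi'\|_2\to2$.
\end{pf}

\begin{thm}\label{rate}
Let $\kappa_n$ be the least constant such that $d(W_0,W)\le\kappa_n\varepsilon$ for all separated squares of order at most $n$. If $m=1$, then $\kappa_n\le2$. If $m\ge2$ and $n\ge2$, then
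\[
\frac{1-\tau^2}{\sqrt2}\;\tau^{-\lfloor n/2\rfloor}\le\kappa_n\le\frac{13}{\sqrt{1-\rho^2}}\;\tau^{-\lfloor n/2\rfloor}.
\]
\end{thm}
\begin{pf}
For $m=1$, \eqref{det} gives $d(W_Q,W)=d(W_0,W_P)$, and the triangle inequality applies. For $m\ge2$, combine Lemma \ref{upper} with Lemma \ref{lower} for $k=\lfloor n/2\rfloor$.
\end{pf}

For example, $r=1/4$ and $s=1/2$ give $\tau=(7-3\sqrt5)/2$. There is then a bivariate separated square of order $40$ in which each elementary flip moves the reference factor by less than $10^{-16}$, while the two together move it by more than $1.4$.

\section*{Conclusion}
The state space and the dynamics of a model \eqref{model} can be chosen independently, but for vector signals their effects on the transfer function do not separate. Formula \eqref{FP} cannot be replaced by a continuous rule on transfer functions that is valid at all orders. Apart from the common density, the determinant identity is the only constraint that remains in the uniform limit. For simple, separated zeros and poles, the worst-case amplification of two small flips grows as $\tau^{-\lfloor n/2\rfloor}$, and two output channels are enough to attain this rate.

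\end{document}
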